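# The Price of Collusion in Secure Decentralized Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure decentralized Pliable Index CODing (PICOD) with circular side information, each of $m$ users holds $s$ consecutive messages out of $m$ and must decode exactly one more. Liu and Tuninetti showed that $\frac{3m}{2s}+3$ transmissions suffice when $s\ge5$ and $m>2s$. We ask how far this guarantee extends to colluding users. For $s\ge5$ and $m\ge12s+4$, it survives collusion between any two users at distance at most $s$.

At distance $s+1$ it breaks down, and we solve the resulting problem for all $(m,s)$. Let $g=\gcd(m,s)$. Outside the known case where $m-s$ divides $m$, a code exists if and only if $s\ge3$ and $m/g$ is even. The optimal length is then $\frac{3m}{2s}$ if $s$ divides $m$, and $\frac{m(m-s+g)}{2g(m-2g)}$ otherwise. The converse covers nonlinear, randomized and interactive codes. The optimal codes are linear and resist all coalitions. We also give bounds for several requests per user and for a limited number of unserved users.

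## I. Introduction

*Pliable Index Coding.* In index coding, a server broadcasts to users who already hold some of the messages and who each want a specified new one [1]. In PICOD any new message will do, so the code designer chooses what each user decodes [2].

*Decentralized Problems.* Without a server, every transmission must be computed by a user. Cooperative data exchange is the case where all users want all messages [3], [4]. The pliable case was introduced in [5].

*Secure Centralized Problems.* Under individual security, a user must learn nothing about any single message other than those it holds or is assigned [6]. For PICOD with circular side information this requirement was studied in [7], [8].

*Secure Decentralized Problems.* Liu and Tuninetti proved the linear converse $\frac{3m}{2s}$ for $m>2s$, and gave a matching scheme that serves users in groups of $2s$ [9]. In [10], the work closest to ours, they served the leftover users with a constant number of extra transmissions. Their linearly infeasible cases all have $s\le4$ or $s=m-2$. Thus the divisibility of $m$ by $2s$ appeared to be immaterial. More recently, [11] treated side information sets of unequal sizes.

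The constraints in [7]–[11] concern one user at a time, but peers can also pool what they hold. For $(m,s)=(26,6)$, the code of [10] serves the leftover users with $w_{22}+\dots+w_{26}$. Users $u_{23}$ and $u_4$ are assigned $w_{15}$ and $w_7$, yet together they obtain $w_{24}$ from this sum. We show that no code for these parameters avoids such a leak. To our knowledge, collusion has not been studied in this model.

**Contributions:** We (i) find all infeasible cases and the exact optimal length when users at distance $s+1$ may collude, (ii) show that smaller distances preserve the guarantee of [10] for $s\ge5$ and $m\ge12s+4$, and (iii) show that, when any two users may collude, an arithmetic obstruction remains under two relaxations of the demands.

**Paper Organization:** Section II gives the model and Section III the results. Sections IV and V prove the exact characterization, and Section VI concludes. The Appendices prove (ii) and (iii).

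## II. Problem Formulation

Let $1\le s<m$, $p:=m-s$ and $g:=\gcd(m,s)$. Indices are taken modulo $m$, and $[a:b]$ is the arc $\{a,a+1,\dots,b\}$. The messages $w_1,\dots,w_m$ are independent uniform strings of $\kappa$ bits, and $W_T:=(w_j)_{j\in T}$. User $u_i$ holds the messages in $A_i$ and misses those in $U_i$, where
$$A_i=[i-s+1:i],\qquad U_i=[i+1:i+p].$$

A code fixes $\kappa$, a desired set $D_i\subseteq U_i$ for each user, and the sender and length of each transmission. Unless stated otherwise, $|D_i|=1$. Each transmission is drawn from a distribution that depends only on its sender's side information and on the earlier transmissions. This includes the encoders of [10]. User $u_i$ sends $\kappa\ell_i$ bits in total, the code length is $\ell=\sum_i\ell_i$, and $X$ is the transcript.

For a coalition $K$ of users, let $A_K$ and $D_K$ be the unions of its members' sets $A_i$ and $D_i$. Let $\mathcal K$ be a family of coalitions that includes every single user. We require
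$$H(W_{D_i}\mid X,W_{A_i})\le\epsilon\kappa\quad\text{for all } i,\tag{1}$$
$$I(w_j;X,W_{A_K})\le\epsilon\kappa\quad\text{for all }K\in\mathcal K,\ j\notin A_K\cup D_K.\tag{2}$$
Taking only single users and $\epsilon=0$ gives the constraints of [10].

The problem is *infeasible* if for some $\epsilon>0$ no code exists. Otherwise $\ell^*$ is the limit, as $\epsilon\to0$, of the infimum of $\ell$. All our constructions have $\epsilon=0$.

## III. Main Contributions

Without collusion, [9], [10] place the optimal linear length between $\frac{3m}{2s}$ and $\frac{3m}{2s}+3$ for $s\ge5$ and $m>2s$. With collusion we have the following.

**Theorem 1 (All infeasible cases).** *Let $\mathcal K$ contain every pair $\{u_i,u_{i+s+1}\}$. The problem is infeasible if and only if $\frac{m}{m-s}\notin\mathbb Z$ and either $s\le2$ or $m/g$ is odd.*

**Theorem 2 (Optimal length).** *For such $\mathcal K$, in every feasible case,*
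$$\ell^*=\begin{cases}\dfrac ms, & \frac m{m-s}\in\mathbb Z,\\[2mm] \dfrac{3m}{2s}, & \frac m{m-s}\notin\mathbb Z,\ \frac ms\in\mathbb Z,\\[2mm] \dfrac{m(m-s+g)}{2g(m-2g)}, & \text{otherwise.}\end{cases}$$
*This length is attained by a noninteractive vector linear code that is secure against all coalitions.*

**Theorem 3 (Collusion up to distance $s$).** *Let $s\ge5$ and $m\ge12s+4$. Some scalar linear code of length less than $\frac{3m}{2s}+3$ is secure against every coalition $K$ for which $A_K$ is an arc of at most $m-s$ messages. This includes every pair $\{u_i,u_{i+d}\}$ with $0\le d\le s$.*

For example, take $s=101$ and $m=10100,\,10101,\,10102$. Up to distance $s$, all three cases need at most $153$ transmissions. At distance $s+1$, the first has optimal length $150$, the second is infeasible, and the third needs more than $5000$.

The ratio $m/g$ is even exactly when $m$ contains more factors of $2$ than $s$. Hence the feasible pairs $(m,s)$ in Theorem 1 have density $\sum_{k\ge1}4^{-k}=1/3$, against density $1$ in [10].

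The next two results relax the demands.

**Theorem 4 (Several requests).** *Let $\mathcal K$ contain all pairs, and require $|D_i|=t\ge1$ for all $i$. If the problem is feasible, then*
$$\ell^*\ge\frac{m-s}{2g}+\frac t2.$$
*If $m/g$ is even, $t$ is odd, $t<s/g$ and $t\le(m-s)/g$, then the problem is feasible and this bound is achievable to within one transmission.*

**Theorem 5 (Unserved users).** *Let $\mathcal K$ contain all pairs and let $m>2s$. Allow up to $h$ users to have $D_i=\emptyset$, where $h\ge0$ is smaller than the distance from $m$ to the nearest multiple of $2s$. Let $n$ be the least positive integer such that $2ns$ is within $h$ of an odd multiple of $m$. If there is no such $n$, the problem is infeasible. Otherwise*
$$\left\lceil\frac{n(m-s)}m\right\rceil\le\ell^*\le\left\lceil\frac{n(m-s)}m\right\rceil+1.$$

## IV. Proof of Theorem 1

We prove here that the listed cases are infeasible. Section V gives codes for all the others. Subsections A and B hold for desired sets of any size and are reused in the Appendices.

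### A. The limiting entropy function

Suppose the problem is feasible. As in [6], we pass to a limit of normalized entropies. Take codes with $\epsilon\to0$ and $\ell\to\ell^*$. Along a subsequence, the sets $D_i$ are constant, each $\ell_i$ converges in $[0,\infty]$, and
$$f(T):=\lim H(W_T\mid X)/\kappa$$
exists for every $T$. From now on $\ell_i$ denotes the limit.

Put $f(J\mid T)=f(J\cup T)-f(T)$. The chain rule holds, and $f(j\mid T)\in[0,1]$ is nonincreasing in $T$. We say that $T$ *determines* $j$ if $f(j\mid T)=0$. If $T$ determines every element of $T'$, it determines everything that $T'$ does. By (1) and (2), for $K\in\mathcal K$,
$$f(j\mid A_K)=\begin{cases}0,&j\in A_K\cup D_K,\\1,&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 1.** *Let $J$ be a set of messages.*

*(a) $\sum_{i:A_i\cap J\ne\emptyset}\ell_i\ge|J|-f(J\mid J^c)$.*

*(b) Suppose $T\subseteq J^c$, and every $A_i$ that meets $J$ lies in $J\cup T$. Then $f(j\mid J^c)=f(j\mid T)$ for all $j\in J$.*

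*Proof.* (a) Expand $I(W_J;X\mid W_{J^c})$ over the transmissions by the chain rule. A term is zero if the sender holds no message of $J$. Otherwise it is at most the length of that transmission.

(b) This is the rectangle property of protocols [12]. The joint law of messages and transcript is, up to a constant, a product with one factor per transmission. Grouping the factors according to whether the sender's side information meets $J$ gives the form $F(X,W_J,W_T)\,G(X,W_{J^c})$. So the law of $W_J$ given $(X,W_{J^c})$ depends only on $(X,W_T)$. ∎

Let $J=[a:b]$ have at most $p$ elements. Then $T=A_{a-1}\cup A_{b+s}$ satisfies the hypothesis of (b). If $\{u_{a-1},u_{b+s}\}\in\mathcal K$, then (3) gives, for $j\in J$,
$$f(j\mid[a:b]^c)=\begin{cases}0,&j\in D_{a-1}\cup D_{b+s},\\1,&\text{otherwise.}\end{cases}\tag{4}$$
Theorems 1 and 2 use (4) only with $a=b$, where the two users are at distance $s+1$.

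### B. Active and hidden messages

Message $x$ is the first element of $U_{x-1}$ and the last element of $U_{x+s}$. Define
$$E=\{x:x\in D_{x-1}\},\qquad B=\{x:x\in D_{x+s}\},\qquad S=E\cup B.$$
We call the elements of $S$ *active*. Reflecting the circle exchanges $E$ and $B$, and "by symmetry" refers to this reflection.

If $x\notin S$, then (4) gives $f(x\mid\{x\}^c)=1$, so $f(x\mid T)=1$ whenever $x\notin T$. Thus $D_i\subseteq S$ for all $i$, and $f(T)=f(T\cap S)+|T\setminus S|$. It follows that
$$f(j\mid T)=f(j\mid T\cap S)\quad\text{for }j\in S.\tag{5}$$

Let $S_i=S\cap U_i$ and $Z_i=S_i\setminus D_i$, both ordered along the arc $U_i$. The set $Z_i$ consists of the active messages that stay *hidden* from $u_i$.

The next lemma uses the argument of [8], [9] in which one user mimics another. Part (c) corresponds to the desired message pairs of [9]. By (5), a user now needs only the active part of another user's side information to mimic it.

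**Lemma 2.**

*(a) If $Z_i\subseteq U_k$, then $Z_i\subseteq Z_k$.*

*(b) If $Z_i\ne\emptyset$, its first element is not in $E$ and its last element is not in $B$.*

*(c) If all $D_i$ have the same size, then $B=E+p$.*

*Proof.* (a) The set $A_i$ determines $S\setminus Z_i$, which contains $A_k\cap S$. By (5), it determines $D_k$. By (3), $D_k\cap Z_i=\emptyset$.

(b) If $x$ is the first element of $Z_i$, then $Z_i\subseteq U_{x-1}$. By (a), $x\in Z_{x-1}$, so $x\notin E$. The other claim follows by symmetry.

(c) Let $x\in E$. Then $A_{x-1}$ determines $A_x$, so $A_x\cup D_x\subseteq A_{x-1}\cup D_{x-1}$. These sets have equal size and hence coincide. Since $x-s\in A_{x-1}\setminus A_x$, we get $x-s\in D_x$, that is, $x+p\in B$. The reverse inclusion follows by symmetry. ∎

Now let $|D_i|=1$ for all $i$. By Lemma 2(b), $|Z_i|\ne1$. So $|S_i|$ is either $1$ or at least $3$. It changes by at most one from $i$ to $i+1$, which leaves two cases.

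### C. Case $|S_i|=1$ for all $i$

Each message is missed by $p$ users. Hence $p|S|=m$ and $\frac m{m-s}\in\mathbb Z$.

### D. Case $|S_i|\ge3$ for all $i$

*a) The sets $B$ and $E$ alternate.* If $e\in E$, the next active message is the first element of $Z_{e-1}$, so it lies in $B\setminus E$. By symmetry, the active message preceding an element of $B$ lies in $E\setminus B$. Applying this to the successor of $e$ gives $e\notin B$. Thus $B$ and $E$ are disjoint and alternate.

Write $|S|=2n$, and lift $S$ to the integers as
$$\dots<b_j<e_j<b_{j+1}<e_{j+1}<\cdots,$$
with $b_j\in B$ and $e_j\in E$. Put $P_j=\{b_j,e_j\}$.

By Lemma 2(c), adding $p$ is an order-preserving bijection from $E$ to $B$. So there is an integer $c$ with $e_j+p=b_{j+c}$ for all $j$. Consequently
$$Z_{e_j-1}=P_{j+1}\cup\dots\cup P_{j+c-1}.\tag{6}$$
Since $|S_{e_j-1}|=2c-1\ge3$, we have $c\ge2$.

*b) The set $S$ is periodic.* From $e_{j-1}<b_j<e_j$ we get $b_{j+c-1}<b_j+p<b_{j+c}$. We claim that $b_j+p=e_{j+c-1}$.

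- If $b_j+p<e_{j+c-1}$, then $S_{b_j}$ starts with $e_j$ and ends with $b_{j+c-1}$. By Lemma 2(b) neither is hidden, so $u_{b_j}$ decodes two messages.
- If $b_j+p>e_{j+c-1}$, then $S_{b_j-1}=P_j\cup\dots\cup P_{j+c-1}$. By (6) and $c\ge2$, this set equals $Z_{e_{j-1}-1}\cup Z_{e_j-1}$. By Lemma 2(a) all of it is hidden, so $u_{b_j-1}$ decodes nothing.

Both are impossible, so $S+p=S$ and $|S_i|$ is constant. Every user therefore misses $2c-1$ active messages and holds $2\nu+1$ of them, where $\nu:=n-c\ge0$.

*c) We have $\nu\ge1$.* Otherwise every user holds exactly one active message. For $x\in S$, Lemma 1(b) with $J=\{x\}$ and $T=S^c$ gives $f(x\mid S^c)=f(x\mid\{x\}^c)=0$. By (5), $f(x\mid\emptyset)=0$. Then every $Z_i$ is empty, contradicting (6). In particular $s\ge2\nu+1\ge3$.

*d) The ratio $m/g$ is even.* Each message is held by $s$ users, so $2ns=(2\nu+1)m$. Since $m/g$ and $s/g$ are coprime, there is a positive integer $\lambda$ with
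$$2n=\lambda\frac mg,\qquad 2\nu+1=\lambda\frac sg.\tag{7}$$
The second equation makes $\lambda$ odd, and then the first makes $m/g$ even.

Feasibility thus requires either $\frac m{m-s}\in\mathbb Z$, or $s\ge3$ and $m/g$ even. ∎

## V. Proof of Theorem 2

### A. Converse

In the case of Section IV-C, apply Lemma 1(a) to each $\{x\}$ with $x\in S$ and add the results. Every user holds $|S|-1$ active messages, so
$$\ell^*\ge\frac{|S|}{|S|-1}=\frac ms.$$

In the case of Section IV-D, consider the $n$ sets
$$J_j=\{e_j,e_{j+1},\dots,e_{j+c-2},b_{j+c-1}\},$$
each of size $c$. Expand $f(J_j\mid J_j^c)$ in the displayed order. The term of $e_k$ is zero, because the elements not yet conditioned on lie in $U_{e_k-1}$. The last term is zero, because $b_{j+c-1}$ is active and all other messages are conditioned on. By Lemma 1(a), the users whose side information meets $J_j$ send at least $c$ in total.

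Each $S_i$ is a run of $2c-1$ consecutive active messages. It goes either from $e_j$ to $e_{j+c-1}$ or from $b_j$ to $b_{j+c-1}$, for some $j$. In both cases it contains $J_j$. So each user is absent from at least one of the $n$ inequalities, and their sum gives
$$\ell^*\ge\frac{nc}{n-1}.\tag{8}$$

If $\frac m{m-s}\in\mathbb Z$, then $m/s\le2\le c$, so $\ell^*\ge m/s$ in both cases.

Otherwise (7) and (8) apply. Since $c\le n-1$, the right side of (8) lies in $(c,c+1]$. Also $c=(\lambda p/g+1)/2$ grows by at least one when $\lambda$ grows by two. The bound is therefore smallest at the least odd $\lambda$ with $\nu\ge1$. As $s/g$ is odd, there are two possibilities.

- If $s\mid m$, then $\lambda=3$ and $\nu=1$. The bound is $n=\frac{3m}{2s}$.
- If $s\nmid m$, then $\lambda=1$, $n=\frac m{2g}$ and $c=\frac{m-s+g}{2g}$. The bound is $\frac{m(m-s+g)}{2g(m-2g)}$.

### B. Case $\frac m{m-s}\in\mathbb Z$: achievability

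We use the scheme of [5]. Let $N=m/p$. Every user misses exactly one of $w_p,w_{2p},\dots,w_{Np}$. Split $w_{kp}$ into $N-1$ equal pieces $w_{kp}^{(j)}$, $j\ne k$. For each $j$, a user that misses $w_{jp}$ sends $\sum_{k\ne j}w_{kp}^{(j)}$.

The length is $\frac N{N-1}=\frac ms$. Every user ends up with all $N$ messages and no other message is involved, so every coalition satisfies (2).

### C. Case $\frac m{m-s}\notin\mathbb Z$: achievability

We run cooperative data exchange [3], [4] on sums of pairs of messages.

**Lemma 3.** *Take $n$ disjoint pairs of messages in a cyclic order, and let $1\le\nu<n$. Suppose every user holds some run of $\nu$ consecutive pairs, and every such run is held by some user. Let $D_i$ consist of the messages outside $A_i$ whose partner is in $A_i$. Then a noninteractive linear code of length*
$$\frac{n(n-\nu)}{n-1}\le n-\nu+1$$
*delivers these sets and is secure against all coalitions.*

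*Proof.* Split the sum of each pair into $n-1$ symbols over a large field of characteristic two. For each of the $n$ runs, one holder sends $n-\nu$ linear combinations of that run's symbols. Treat the coefficients as independent indeterminates.

Fix the run held by a receiver. Consider a nonempty set of symbols drawn from exactly $k\le n-\nu$ sums outside this run. It has at most $k(n-1)$ elements. At least $k+\nu-1$ runs contain one of these $k$ sums, and
$$(k+\nu-1)(n-\nu)-k(n-1)=(\nu-1)(n-\nu-k)\ge0.$$
By Hall's theorem, the symbols outside the run can be matched to distinct transmissions that involve them. The corresponding minor is a nonzero polynomial. Over a large enough field, the $n$ minors, one per run, can be made nonzero simultaneously. Every user then recovers all the sums, and hence $W_{D_i}$.

If $j\notin A_K\cup D_K$, then $j$ is unpaired or its partner is also outside $A_K$. In either case $w_j$ is independent of the collection formed by $W_{A_K}$ and all the sums. This gives (2). ∎

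Let $s\ge3$ and let $m/g$ be even. Take the minimizing $\lambda\in\{1,3\}$ from Section V-A, and define $n,\nu$ by (7). Note that $\lambda\le g$. Select the $2n$ indices whose residue modulo $g$ lies in $\{0,\dots,\lambda-1\}$, and pair them consecutively around the circle.

Every $A_i$ contains $2\nu+1$ consecutive selected indices. These form $\nu$ whole pairs and half of one more. Each run of $\nu$ pairs is held by the user whose side information starts at its first element. Lemma 3 now gives a code with $|D_i|=1$ that meets (8). This completes the proofs of Theorems 1 and 2. ∎

*Case $m=26$, $s=19$.* The pairs are $\{1,2\},\dots,\{25,26\}$, so $n=13$ and $\nu=9$. Each sum is split into $12$ symbols, and $13$ users send $4$ symbols each. The length is $13/3$. Table I covers all six worked examples of [10, Section V].

**Table I.** The case $m=26$.

| $s$ | 6 | 10 | 16 | 18 | 19 | 20 |
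|---|---|---|---|---|---|---|
| Length in [10], no collusion | 7 | 5 | 5 | 4 | 4 | 4 |
| $\ell^*$, collusion at distance $s+1$ | infeasible | infeasible | infeasible | infeasible | $13/3$ | infeasible |

## VI. Conclusion

For $s\ge5$ and $m\ge12s+4$, the additive-gap guarantee of [10] extends to colluding pairs up to distance $s$, and in general no further. At distance $s+1$ the active messages must form a periodic set, and $\gcd(m,s)$ governs both feasibility and length. With one request per user, larger coalitions cost nothing more. Feasibility for general $t\ge2$, and the optimal length for numbers of unserved users beyond the range of Theorem 5, are not settled here.

## Appendix A: Proof of Theorem 3

### A. Achievable scheme

The two components below are parametrized variants of Schemes 1 and 4 of [10].

A *block* at position $z$ with parameter $r$, where $2\le r\le s-2$, consists of the three transmissions
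$$w_z+w_{z+1},\qquad w_{z+r}+w_{z+s},\qquad w_{z+s+1}+w_{z+s+r}.$$
It can be followed by a block at $z'$ with parameter $r'$ in two ways.

1. *Directly:* $z'=z+2s$ and $r'=r$.
2. *Through a connector:* $z'=z+2s+r$ and $r+r'\le s$. The connector is one transmission, the sum of the messages in the set
$$\{z+s+r+1,\ z+s+r+r',\ z+2s,\ z+2s+1\}.$$
This set has three elements when $r+r'=s$.

Suppose $r_1,\dots,r_q\ge2$ satisfy $r_j+r_{j+1}\le s$ cyclically, and let $N\ge q$. Join $N-q+1$ blocks with parameter $r_1$ directly. Then use $q$ connectors to pass through blocks with parameters $r_2,\dots,r_q$ and back to the first block. This uses $3N+q$ transmissions on a circle of length $2sN+\sum_jr_j$.

Write $m=2sN+R$ with $4\le R\le2s+3$, so that $N\ge6$. Choose the parameters from the table below, with $a,b\in\{2,\dots,s-2\}$ selected to make their total $R$. Since $s\ge5$, this is possible in every row.

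| $R$ | $(r_1,\dots,r_q)$ |
|---|---|
| $4,\dots,s$ | $(2,a)$ |
| $s+1,\ s+2$ | $(2,a,2)$ |
| $s+3,\dots,2s$ | $(2,a,2,b)$ |
| $2s+1,\ 2s+2$ | $(2,a,2,b,2)$ |
| $2s+3$ | $(2,a,2,b,2,2)$ |

In every row, $\ell-\frac{3m}{2s}=q-\frac{3R}{2s}<3$. The supports of the transmissions lie on disjoint arcs of at most $s-1$ messages, so each transmission has a sender.

### B. Decodability

For a support $a_1<\dots<a_k$, the users missing exactly one term have indices in $[a_{k-1}:a_k-1]\cup[a_1+s:a_2+s-1]$. A block therefore serves each user in $[z:z+2s+r-1]$ once, except for two holes, $[z+1:z+r-1]$ and $\{z+2s\}$.

Two directly joined blocks fill each other's facing holes. A connector serves exactly $\{z+2s\}$ and $[z'+1:z'+r'-1]$, which are the facing holes of the blocks it joins. Thus every user is served exactly once.

### C. Security constraint

The supports are disjoint. So a coalition learns about an individual message outside $A_K$ only if that message is the sole term of some sum that the coalition misses.

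Suppose $A_K$ is an arc with $s\le|A_K|\le m-s$. An arc of at most $s-1$ messages that lies partly in $A_K$ crosses just one end of $A_K$. The member whose side information reaches that end holds the whole overlap. If the coalition misses exactly one term of the sum, so does this member, and that term is its desired message. ∎

## Appendix B: Proof of Theorem 4

The two lemmas below hold for desired sets of any size when $\mathcal K$ contains all pairs. The first is an entropy analogue of the pairing of starts and ends in a minimal-span generator matrix [13].

**Lemma 4.** *Every $b\in B\setminus E$ has a mate $e$, with $b<e<b+p$, such that $e\in D_b$, and $b,e\in Z_i$ whenever $[b:e]\subseteq U_i$.*

*Proof.* By (4), $f(b\mid[b:e]^c)\in\{0,1\}$ for $b\le e<b+p$. The value is $0$ at $e=b$, because $b$ is active. It is $1$ at $e=b+p-1$, because $b\notin E$. Take the least $e$ with value $1$, and put $T=[b:e]^c$. The chain rule gives
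$$1+f(e\mid T\cup\{b\})=f(e\mid T)+f(b\mid T\cup\{e\})=f(e\mid T)\le1.$$
Hence $f(e\mid T)=1$ and $f(e\mid[b+1:e]^c)=0$. By (4), the first equality gives $e\notin D_{e+s}$, and the second then gives $e\in D_b$. Finally, if $[b:e]\subseteq U_i$, then $A_i\subseteq T$, so $A_i$ determines neither $b$ nor $e$. ∎

**Lemma 5.** *For every $i$, $\ell^*\ge(|S_i|+|D_i|)/2$.*

*Proof.* Lemma 1(a) gives $\ell^*\ge p-f(U_i\mid A_i)$. Expand $f(U_i\mid A_i)$ from left to right. The term of $j$ vanishes if $j\in D_i$. It also vanishes if $j\in E$, because the conditioning contains $A_{j-1}$. Thus $\ell^*\ge|D_i|+|Z_i\cap E|$. By symmetry, $\ell^*\ge|D_i|+|Z_i\cap B|$. Averaging gives $\ell^*\ge|D_i|+|Z_i|/2$. ∎

### A. Converse

We show that $S+p=S$. By Lemma 2(c), $E+p\subseteq S$. Suppose $b\in B\setminus E$ and $b+p\notin S$. Then $S_b=S_{b-1}\setminus\{b\}$, so $|Z_b|=|Z_{b-1}|-1$. Lemma 2(a) gives $Z_b\subseteq Z_{b-1}$. But by Lemma 4, both $b$ and its mate lie in $Z_{b-1}\setminus Z_b$, a contradiction.

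Hence $S$ is a nonempty union of residue classes modulo $g$, and $|S_i|\ge p/g$. Lemma 5 gives the bound.

### B. Achievable scheme

Under the stated conditions, the $n=\frac m{2g}$ pairs $\{2jg,(2j+t)g\}$ partition the multiples of $g$. Each $A_i$ contains $s/g$ consecutive multiples, and $s/g$ is odd. Since $t\le p/g$, no pair has both ends in $A_i$ with its arc passing over $U_i$.

So $A_i$ contains exactly $\nu=(s/g-t)/2\ge1$ consecutive whole pairs and $t$ half pairs. Every run of $\nu$ pairs occurs in this way. Lemma 3 gives length at most $n-\nu+1=\frac{p}{2g}+\frac t2+1$. ∎

## Appendix C: Proof of Theorem 5

### A. Converse

The hypothesis gives $h<s$, so some user is served and $S\ne\emptyset$. If $|S|=1$, the $s$ users holding the active message are all unserved. Hence $|S|\ge2$.

*a) Hidden messages come in pairs.* Let $x<y$ be consecutive active messages with $y-x<p$. If $x\in E$, then $y$ is the first element of $Z_{x-1}$, so $y\notin E$. By symmetry, $x$ and $y$ are not both in $B$. Since $m<2p$, every active message has an adjacent gap shorter than $p$. Therefore $E\cap B=\emptyset$.

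Let $b\in B$ have mate $e$, and let $y\le e$ be the next active message after $b$. Then $y\in E$, and $y$ is the first element of $S_b$. By Lemma 2(b), $y\in D_b$, so $y=e$. By symmetry, every element of $E$ is preceded by an element of $B$. Thus $S$ splits into pairs, each consisting of an element of $B$ and its mate.

A hidden element of $B$ is not last in $Z_i$, and a hidden element of $E$ is not first. In either case the arc of its pair lies in $U_i$, so both members are hidden by Lemma 4. Hence $|S|$ and all $|Z_i|$ are even. It follows that $|A_i\cap S|$ is odd exactly when $u_i$ is served.

*b) A circulation.* Draw a multigraph on the circle $\mathbb Z_m$. It has a long edge along $[x:x+s]$ for each $x\in S$, and a short edge along $[i:i+1]$ for each unserved $u_i$. Call the gap between $i$ and $i+1$ *cut $i$*. The long edge of $x$ crosses cut $i$ exactly when $x\in A_i$.

By a), every cut is crossed by an odd number of edges. Comparing adjacent cuts shows that all degrees are even. Orient the edges so that in-degree equals out-degree at every vertex. Give an edge the sign $+1$ if it points forward and $-1$ otherwise. The signed number $k$ of edges crossing a cut is then the same for all cuts, and it is odd. Reversing all edges if necessary, assume $k>0$.

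The signs of the long edges sum to an even number $2n'$, and those of the short edges sum to some $\delta$ with $|\delta|\le h$. Summing over the $m$ cuts gives
$$km=2n's+\delta.$$
Since $h<m$, we get $n'>0$ and $\lfloor n's/m\rfloor=(k-1)/2$. So $n$ exists and $n\le n'$.

For a served $u_i$, the signs of the long edges with $x\in S_i$ sum to $2n'-k$. Hence $|S_i|\ge2n'-k$, and Lemma 5 yields
$$\ell^*\ge n'-\frac{k-1}2=\left\lceil\frac{n'p}m\right\rceil\ge\left\lceil\frac{np}m\right\rceil.$$

### B. Achievable scheme

Let $\|x\|$ be the distance from $x$ to the nearest multiple of $m$. The distance from $2x$ to the nearest odd multiple of $m$ is $m-2\|x\|$. So $n$ is the least positive integer with $\omega:=\|ns\|\ge(m-h)/2$. The hypothesis gives $|2ns-m|>h$, so the odd multiple near $2ns$ is at least $3m$. Hence $\nu:=\lfloor ns/m\rfloor$ satisfies $1\le\nu<n$.

We first show that $n\le\omega$. If $m/g<2n$, then $n'=|m/g-n|$ satisfies $n'<n$ and $\|n's\|=\omega>0$, contradicting minimality. So $m/g\ge2n$, and the $2n-1$ residues $js$ with $|j|<n$ are distinct modulo $m$. By minimality they all satisfy $\|js\|<\omega$. There are only $2\omega-1$ such residues, so $n\le\omega$.

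Apply Lemma 3 to the $n$ pairs
$$b_j=\left\lceil\frac{jm}n\right\rceil,\qquad e_j=\left\lceil\frac{jm+\omega}n\right\rceil.$$
Since $n\le\omega\le m-\omega$, we have $b_j<e_j<b_{j+1}$.

*a) The hypotheses of Lemma 3 hold.* The arc $[b_j:e_j]$ lies in $A_i$ whenever $n(i-s)<jm\le ni-\omega$. This half-open interval has length $ns-\omega\ge\nu m$. So every user holds at least $\nu$ consecutive pairs. The user whose side information starts at $b_j$ holds the run starting with pair $j$.

*b) At least $m-h$ users decode one message, and the others decode none.* Cut $i$ lies inside some $[b_j:e_j]$ exactly when $(ni\bmod m)<\omega$. There are $\omega$ such cuts, because $\gcd(n,m)$ divides $\omega$. The boundary cuts $i-s$ and $i$ of $A_i$ cannot both have this property, because $\|ns\|=\omega$. Hence exactly $2\omega\ge m-h$ users hold one half pair, and the rest hold none.

The resulting code is secure against all coalitions and has length at most $n-\nu+1=\lceil np/m\rceil+1$. ∎
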